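# When Inertial Newton Dynamics Become First Order: A Sharp Damping Threshold for Nonsmooth Weakly Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the dynamics behind the INDIAN optimizer reduce, after a transient, to a first-order equation with a Lipschitz right-hand side, even when the loss is nonsmooth. For $\rho$-weakly convex losses with a critical point, they do whenever the damping parameters satisfy $\alpha\beta>2+\rho\beta^2$. When $\alpha\beta<2+\rho\beta^2$ and the dimension is at least three, we construct a semi-algebraic $\rho$-weakly convex loss for which no such reduction exists, in any coordinates. Above the threshold, the continuous dynamics avoid active strict saddles for almost every initial value of the auxiliary variable. For Lipschitz losses, mini-batch iterates approximately follow the reduced equation.

## 1 Introduction

Castera, Bolte, Févotte and Pauwels [6] derive their optimizer INDIAN from a second-order equation containing the Hessian of the loss [1]. An auxiliary variable $\psi$ removes the Hessian and gives a system that makes sense for nonsmooth losses. The price is a differential inclusion in twice as many variables, whose solutions can stick to kinks and merge. Can the elimination be taken one step further, so that $\psi$ alone obeys an ordinary, reversible differential equation? We show that it can, and we locate the threshold in the hyperparameters.

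Reductions of this kind are known for smooth problems. Kovachki and Stuart [10] obtain an attracting invariant manifold for momentum methods when the stepsize is small relative to bounds on the derivatives of the loss. Inertial manifolds for damped wave equations [14] require damping that is large relative to the Lipschitz constant of the force. Conditions of this type exclude kinks. For $\alpha\beta=1$, the inertial Newton system has an invariant set carrying the gradient flow (see [17]), but that flow is not Lipschitz for nonsmooth losses. Our condition involves no upper bound on curvature and no dependence on dimension. To our knowledge, neither the reduction nor its threshold has appeared before.

**Setting.** The loss $\mathcal J:\mathbb R^P\to\mathbb R$ is *$\rho$-weakly convex* for some $\rho\ge0$, meaning that $\mathcal J+\frac\rho2\|\cdot\|^2$ is convex. It is then locally Lipschitz, and its Clarke subdifferential satisfies

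$$\langle g-g',\theta-\theta'\rangle\ge-\rho\|\theta-\theta'\|^2\qquad\text{for } g\in\partial\mathcal J(\theta),\ g'\in\partial\mathcal J(\theta').\tag{1}$$

Examples include convex losses and compositions of a Lipschitz convex function, such as the hinge or $\ell_1$ loss, with a model whose Jacobian is Lipschitz. Losses of ReLU networks are in general not weakly convex.

**The dynamics.** For $\alpha,\beta>0$, the system studied in [6] is

$$\text{(DIN)}\qquad
\begin{cases}\dot\theta\in(\frac1\beta-\alpha)\theta-\frac1\beta\psi-\beta\,\partial\mathcal J(\theta),\\[2pt] \dot\psi=(\frac1\beta-\alpha)\theta-\frac1\beta\psi.\end{cases}\tag{2}$$

This is a maximal monotone inclusion perturbed by a linear map. Each initial condition therefore has a unique solution on $[0,\infty)$, and that solution is locally Lipschitz ([4]; see also [2]). When $\alpha\beta\ne1$ we use the rescaled variable

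$$z=\psi/(1-\alpha\beta),\qquad\text{so that}\qquad \beta\dot z=\theta-z .$$

## 2 A sharp threshold for first-order reduction

**What counts as a reduction.** Call a closed set $\mathcal M\subset\mathbb R^{2P}$ *exponentially attracting* if there are $C,c>0$ such that every solution $X=(\theta,\psi)$ satisfies

$$\operatorname{dist}(X(t),\mathcal M)\le Ce^{-ct}(1+\|X(0)\|)\qquad\text{for } t\ge 0.$$

We look for such a set on which the motion is given by a locally Lipschitz differential equation. Whatever coordinates are used, this requires that distinct solutions in $\mathcal M$ never meet.

**Reduction above the threshold.** We work under the following condition.

**Assumption 1** (Damping threshold). *The hyperparameters satisfy $\alpha\beta>2+\rho\beta^2$.*

Set $a=\alpha\beta-1$ and $\kappa=a-\rho\beta^2$, so that Assumption 1 reads $\kappa>1$. Let $\ell$ be the positive root of $\ell^2+(\kappa-1)\ell=a$. Then $1\le\ell<\sqrt a$, with $\ell=1$ when $\rho=0$. Put $\chi=\sqrt{1-\ell^2/a}$.

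**Theorem 1** (DIN reduces to a Lipschitz equation). *Let $\mathcal J$ be $\rho$-weakly convex with at least one critical point, and let Assumption 1 hold. There is an $\ell$-Lipschitz map $h:\mathbb R^P\to\mathbb R^P$ with the following properties.*

*(i) The graph $\{\theta=h(z)\}$ is invariant. On it, (2) is the equation*
$$\beta\dot z=h(z)-z.\tag{3}$$

*(ii) Every solution of (2) satisfies*
$$\|\theta(t)-h(z(t))\|\le\chi^{-1}e^{-\kappa t/\beta}\,\|\theta(0)-h(z(0))\|.$$
*Moreover, exactly one solution $\bar z$ of (3) satisfies $\|z(t)-\bar z(t)\|+\|\theta(t)-h(\bar z(t))\|=O(e^{-\kappa t/\beta})$.*

*(iii) The graph consists of the values at time $0$ of the solutions on $(-\infty,0]$ that grow like $O(e^{|t|/\beta})$. The fixed points of $h$ are the critical points of $\mathcal J$.*

**Failure below the threshold.** The next result rules out every reduction in the above sense, whether or not it is a graph over $\psi$.

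**Theorem 2** (Sharpness). *Let $\rho\ge0$, $P\ge3$ and $\alpha\beta<2+\rho\beta^2$. There is a coercive, semi-algebraic, $\rho$-weakly convex loss for which (2) has two distinct solutions on $\mathbb R$ that grow at most linearly as $t\to-\infty$ and coincide from some time on. Every exponentially attracting set contains both solutions.*

**Remarks.** (a) [Proof sketch] Theorem 1 rests on an indefinite quadratic form in the difference of two solutions, whose evolution involves $\mathcal J$ only through (1). Cone conditions and graph transforms are classical [11, 16]. They have been used for partly dissipative systems [12] and for systems with monotone nonsmooth feedback [13]. For Theorem 2, one coordinate serves as a clock driving a transverse linear system, a device familiar from counterexamples to inertial manifolds [9]. A succession of sharp valleys turns a perturbation of $\theta$ through half a revolution while $\psi$ has no time to react. A kink, positioned by a degree argument, then merges two solutions.

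(b) [Linearization misses the threshold] Along a direction of constant curvature $\lambda$, the characteristic polynomial is $s^2+(\alpha+\beta\lambda)s+\lambda$. Its value at $s=-1/\beta$ is $(1-\alpha\beta)/\beta^2$ for every $\lambda$. Thus slow and fast modes of all quadratic losses separate as soon as $\alpha\beta>1$. The further damping is needed because the eigenvectors of the Hessian can rotate.

(c) [The reduced method] Let $p$ be the proximal map of $(\beta^2/a)\mathcal J$. We show in Appendix A that
$$\|h(z)-p(z)\|\le(\ell/\kappa)\,\|h(z)-z\|.$$
When $\ell/\kappa$ is small, (3) is therefore a small relative perturbation of the gradient flow of a Moreau envelope. For convex losses, $h$ is nonexpansive and (3) is a contraction semigroup.

(d) [Scope] We do not decide the equality case $\alpha\beta=2+\rho\beta^2$, nor sharpness for $P\le2$. The trajectories in Figure 1 of [6] use $\alpha\beta\le0.13$, far below the threshold.

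## 3 Consequences for saddle points and mini-batch iterates

**Saddle points.** Following Davis and Drusvyatskiy [7], a critical point $\bar\theta$ is an *active strict saddle* if, in some neighborhood $U$, it lies on a $C^2$ submanifold $\mathcal N$ such that:

- the restriction of $\mathcal J$ to $\mathcal N$ is $C^2$, and its Hessian at $\bar\theta$ has a negative eigenvalue;
- the subgradients at points of $U\setminus\mathcal N$ are bounded away from zero.

Smooth strict saddles correspond to $\mathcal N=U$.

For smooth losses, Castera [5] proved that DIN almost surely avoids strict saddles. For weakly convex losses, avoidance is known for proximal methods [7] and for subgradient methods with noise [3, 8]. It can fail for the subgradient flow. For example, the flow of $\frac12x^2+\frac12\big((x-1)_++|y|\big)^2-y^2$ takes a neighborhood of $(3,0)$ onto the axis $y=0$ in finite time, and then to the strict saddle at the origin.

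**Theorem 3** (Saddle avoidance without noise). *Let $\mathcal J$ be $\rho$-weakly convex and let Assumption 1 hold. For every $\theta(0)$ and almost every $\psi(0)$, the solution of (2) does not converge to an active strict saddle.*

*In contrast, if $\alpha\beta<1$ and $\rho>0$, there is a coercive, piecewise polynomial, $\rho$-weakly convex loss on $\mathbb R$ for which a nonempty open set of initial conditions converges to a smooth strict saddle.*

We leave avoidance open for $1\le\alpha\beta\le2+\rho\beta^2$.

**Mini-batch iterates.** INDIAN is the explicit Euler scheme for (2) with deterministic stepsizes $\gamma_k$. The subgradient is replaced by an estimate $g_k$ whose conditional expectation lies in $\partial\mathcal J(\theta_k)$. This covers unbiased mini-batch sampling when each summand of the loss is weakly convex. Write $t_k=\sum_{j<k}\gamma_j$.

**Proposition 4.** *In the setting of Theorem 1, suppose that $\mathcal J$ is $G$-Lipschitz, $\|g_k\|\le G$ and $\alpha\gamma_k\le1$. Fix the initial condition, and let $e_k=\theta_k-h(z_k)$. There are $C,c>0$, independent of $k$ and of the stepsizes, such that*

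$$z_{k+1}=z_k+\frac{\gamma_k}{\beta}\big(h(z_k)-z_k+e_k\big),\qquad \mathbb E\|e_k\|^2\le C\Big(e^{-ct_k}+\sum_{j<k}e^{-c(t_k-t_j)}\gamma_j^2\Big).$$

For the schedule $\gamma_k=\gamma_0/\sqrt{k+1}$ used in [6], the bound is $O(\gamma_k)$. The auxiliary variable then performs Euler steps on a Lipschitz vector field with a vanishing error, although the $g_k$ remain noisy and discontinuous.

## A Proof of Theorem 1

Throughout the appendices we measure time in units of $\beta$, and replace $\mathcal J$ by $\beta^2\mathcal J$ and $\rho$ by $\rho\beta^2$. Thus $\beta=1$, $a>-1$ and $\kappa=a-\rho$. For $a\ne0$, system (2) becomes

$$\dot\theta\in-\partial\mathcal J(\theta)-a(\theta-z),\qquad\dot z=\theta-z.\tag{4}$$

By (1), the right-hand side is one-sided Lipschitz. Any two solutions therefore satisfy

$$\|X(t)-X'(t)\|\le e^{Ct}\|X(0)-X'(0)\|.\tag{5}$$

**Step 1: cones.** Let $(u,v)=(\theta-\theta',z-z')$ be the difference of two solutions. Almost everywhere,

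$$\tfrac12\tfrac d{dt}\|u\|^2\le-\kappa\|u\|^2+a\langle u,v\rangle,\qquad \tfrac12\tfrac d{dt}\|v\|^2=\langle u,v\rangle-\|v\|^2 .$$

For $Q_k=k^2\|v\|^2-\|u\|^2$ and any $\nu\in\mathbb R$, this gives

$$\tfrac12\dot Q_k+\nu Q_k\ge(\kappa-\nu)\|u\|^2+(k^2-a)\langle u,v\rangle+k^2(\nu-1)\|v\|^2.$$

For $k=\ell$ and $\nu=(\kappa+1)/2$, the right-hand side equals $\frac{\kappa-1}2\|u-\ell v\|^2$. Hence the inequality $\|u\|\le\ell\|v\|$ persists forward in time.

For $k=\sqrt a$ the cross term vanishes. Writing $Q=Q_{\sqrt a}$, we obtain

$$e^{2\nu t}Q(t)\ \text{ is nondecreasing for every }\nu\in[1,\kappa].\tag{6}$$

**Step 2: Lipschitz graphs remain Lipschitz graphs.** Let $f$ be $\ell$-Lipschitz, and take two solutions starting on $\{\theta=f(z)\}$. Then $Q(0)\ge a\chi^2\|v(0)\|^2$. By Step 1 and (6) with $\nu=1$,

$$\|u(t)\|\le\ell\|v(t)\|,\qquad\|v(t)\|\ge\chi e^{-t}\|v(0)\|.\tag{7}$$

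On this graph, the continuous map $z(0)\mapsto z(t)$ is thus injective with closed range. Its range is also open, by invariance of domain. So it is a bijection of $\mathbb R^P$ with Lipschitz inverse. The image of the graph at time $t$ is therefore the graph of an $\ell$-Lipschitz map $\Gamma_tf$, and $\Gamma_{t+s}=\Gamma_t\Gamma_s$.

**Step 3: attraction.** Take any solution, and put $d_0=\|\theta(0)-f(z(0))\|$. Fix $t$, and compare with the solution that starts on the graph of $f$ and has the same value of $z$ at time $t$. Then $Q(t)=-\|u(t)\|^2$ and $\|u(0)\|\le d_0+\ell\|v(0)\|$. By (6) with $\nu=\kappa$,

$$e^{2\kappa t}\|u(t)\|^2\le-Q(0)\le\max_{s\ge0}\big[(d_0+\ell s)^2-as^2\big]=d_0^2/\chi^2.$$

In other words,

$$\|\theta(t)-\Gamma_tf(z(t))\|\le\chi^{-1}e^{-\kappa t}d_0.\tag{8}$$

**Step 4: the invariant graph.** System (4) is translation invariant, so we may assume that $0$ is critical. The $\ell$-Lipschitz maps vanishing at $0$ form a complete metric space under

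$$D(f,f')=\sup_{z\ne0}\frac{\|f(z)-f'(z)\|}{\|z\|},$$

and $\Gamma_t$ preserves this space. Apply (8) to solutions starting on the graph of $f'$, and compare those solutions with the equilibrium using (7). This yields

$$D(\Gamma_tf,\Gamma_tf')\le\chi^{-2}e^{-(\kappa-1)t}D(f,f').$$

For large $t$, the map $\Gamma_t$ is a contraction. Its fixed point $h$ is fixed by every $\Gamma_s$, because these maps commute. This proves (i), and (8) gives the first estimate in (ii).

**Step 5: tracking.** Given a solution, let $d(t)=\|\theta(t)-h(z(t))\|$. Let $\bar z_n$ solve (3) with $\bar z_n(n)=z(n)$. The difference between the given solution and $(h(\bar z_n),\bar z_n)$ has $Q(n)\le0$. By (6), $Q\le0$ on $[0,n]$. On that interval,

$$\sqrt a\,\|v\|\le\|u\|\le d+\ell\|v\|,\qquad\text{so}\qquad\|v\|\le d/(\sqrt a-\ell).$$

In particular, the points $\bar z_n(0)$ are bounded. Any accumulation point gives a solution $\bar z$ as in (ii). It is unique by (7), since $\kappa>1$.

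**Step 6: characterization.** Solutions of (3) extend to all negative times, and by (7) they grow like $O(e^{|t|})$. Conversely, suppose a solution of (4) on $(-\infty,0]$ has this growth. Applying (ii) on $[-T,0]$ gives $d(0)=O(e^{-(\kappa-1)T})$, so $d(0)=0$.

In particular, every equilibrium lies on the graph, so critical points are fixed by $h$. Conversely, a fixed point of $h$ gives a constant solution of (4) and is therefore critical. ∎

**Proof of Remark (c).** Along a solution on the graph, (4) gives $\theta=p(z-\dot\theta/a)$ almost everywhere. The map $p$ is $(a/\kappa)$-Lipschitz, and $\|\dot\theta\|\le\ell\|\dot z\|=\ell\|h(z)-z\|$. The inequality follows for almost every time, and then for all times by continuity. ∎

## B Proof of Theorem 2

Here $-1<a<1+\rho$. It suffices to take $P=3$, since further coordinates can be given a decoupled quadratic loss. Write $\theta=(x,y)$ and $z=(\xi,\eta)$ in $\mathbb R\times\mathbb R^2$. We assume $a\ne0$ until the end of Step 4.

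**Step 1: a linear system that reverses orientation.** For a positive semidefinite $2\times2$ matrix function $H(t)$, consider

$$\dot y=(\rho-a-H(t))y+a\eta,\qquad\dot\eta=y-\eta.\tag{9}$$

When $H=0$, the modes are $e^{(k-1)t}(k\zeta,\zeta)$ with $\zeta\in\mathbb R^2$, where

$$k^2+(a-\rho-1)k-a=0.$$

This polynomial equals $-\rho\le 0$ at $k=1$. Its roots satisfy

$$k_+\ge1,\qquad k_-=-a/k_+<k_+,\qquad k_++k_-=1+\rho-a>0.$$

Let $(Y,E)$ be the matrix solution of (9) with initial value $(k_+I,I)$.

*Claim. There are $T>0$ and a piecewise polynomial, positive semidefinite $H$ of class $C^2$, compactly supported in $(0,T)$, such that $\det E(T)<0$.*

Consider a pulse $H(t)=b(t)S$, where $S\succeq0$ and $b\ge0$ has integral one. As its duration tends to zero, it acts by $(Y,E)\mapsto(e^{-S}Y,E)$. Every orthogonal projection is a limit of matrices $e^{-S}$. So in arbitrarily short time, we can approximately multiply $Y$ on the left by any finite product of orthogonal projections.

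After the pulses we set $H=0$. A scalar solution starting from $(y_0,1)$ then has coefficient $(y_0-k_-)/(k_+-k_-)$ on the dominant mode. If $y_0\ne k_-$, its $\eta$-component eventually has the sign of $y_0-k_-$.

- If $a<0$, project onto the first axis. This gives $Y=\operatorname{diag}(k_+,0)$ and $E=I$. Since $0<k_-<k_+$, the two diagonal entries of $E$ eventually have opposite signs.
- If $a>0$, project successively onto the lines with angles $0,\pi/n,\dots,\pi$. The product is $\operatorname{diag}(-\cos^n(\pi/n),0)$, so in the limit $Y=\operatorname{diag}(-k_+,0)$ and $E=I$. Since $-k_+<k_-<0$, the entries of $E$ again end with opposite signs.

The strict inequality $\det E(T)<0$ survives a sufficiently accurate approximation by pulses. This proves the claim.

**Step 2: the loss.** Let $\varepsilon>0$, and set $A(x,y)=\varepsilon(\|y\|^2-x)_+^3$. This function is convex and $C^2$, and its Hessian is positive definite at $(x,0)$ when $x<0$.

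The function $B(x,y)=\frac12y^\top H(-x)y$ vanishes unless $x$ lies in a compact subset of $(-\infty,0)$. Its Hessian on the axis $y=0$ is positive semidefinite. Hence $A+B$ is convex on a cylinder $\{\|y\|\le\delta\}$, for some $\delta\in(0,1)$.

Choose $M$ so large that $R(y)=M(\|y\|^4-\delta^4/16)$ exceeds $B$ near the boundary of this cylinder. Let $q=\max(B,R)$ inside the cylinder and $q=R$ outside. Then $A+q$ is locally convex, hence convex, and $q=B$ for $\|y\|\le\delta/2$.

For $\tau\in[0,T]$, define

$$\mathcal J_\tau(x,y)=(1+a)x+A(x,y)+q(x,y)-\tfrac\rho2\|y\|^2+\tfrac18\big(\|y\|-x-\tau\big)_+ .$$

This loss is coercive, semi-algebraic, $\rho$-weakly convex and even in $y$. We call its last term the *kink*.

Without the kink, the loss is $C^2$ near the axis. System (4) then has a solution $(\bar x,\bar\xi)$ on the axis that equals $(-t,1-t)$ for $t\le0$. As $\varepsilon\to0$, this solution converges to $(-t,1-t)$ in $C^1$ on bounded intervals, and its transverse linearization converges to (9).

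From now on, $(Y,E)$ denotes the solution of this linearization with the same value $(k_+I,I)$ at time $0$. Fix $\varepsilon$ small enough that:

- $\dot{\bar x}\le-\frac12$ on $[0,T+1]$;
- the times $t_\tau$ defined by $\bar x(t_\tau)=-\tau$ lie in $[0,T+\frac12]$;
- $\det E(t_T)<0$.

Then fix $\delta$ and $M$. Note that $t_0=0$ and $E(t_0)=I$.

**Step 3: capture by the kink.** For $\|\zeta\|=r$ small, let $X_{\tau,\zeta}$ be the solution for $\mathcal J_\tau$ that is given for $t\le-1$ by

$$x=-t,\qquad\xi=1-t,\qquad(y,\eta)=e^{(k_+-1)t}(k_+\zeta,\zeta).$$

This formula solves (4), because the loss equals $(1+a)x-\frac\rho2\|y\|^2$ in that region. It grows linearly as $t\to-\infty$. All estimates below are uniform in $\tau$ and in $\zeta/r$.

Put $w=\|y\|-x-\tau$. While $w<0$, the system is smooth, so

$$(x,\xi)=(\bar x,\bar\xi)+O(r),\qquad(y,\eta)=(Y\zeta,E\zeta)+o(r).$$

Therefore $w$ first vanishes at a time $s=t_\tau+O(r)$.

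Consider $[s,s+\Delta]$, where $\Delta>0$ is small and independent of $r$. The kink cannot increase $\|y\|$, so Grönwall's inequality gives $\|y\|+\|\eta\|=O(r)$ on this interval. Velocities are bounded, so for small $\Delta$ and $r$ the smooth terms contribute at most $-\frac38$ to $\dot x$. The kink contributes at most $\frac18$ to $\dot x$, and at least $-\frac18$ to $\frac d{dt}\|y\|$. Thus

$$\dot w\ge\tfrac18-O(r)>0.$$

Hence $w>0$ on $(s,s+\Delta]$. On that interval, $\frac d{dt}\|y\|\le-\frac18+O(r)$ wherever $y\ne0$. So $y$ reaches zero within time $O(r)$ and stays there until $s+\Delta$. During the capture, $\eta$ changes by $O(r^2)$.

It follows that, for a constant $C_0$ and all small $r$,

$$y(t_\tau+C_0r)=0,\qquad F(\tau,\zeta):=\eta(t_\tau+C_0r)=E(t_\tau)\zeta+o(r).\tag{10}$$

**Step 4: positioning the kink.** The map $F$ is continuous on $[0,T]\times\{\|\zeta\|=r\}$. Indeed, the solutions are equi-Lipschitz on bounded intervals, the map $(\tau,\theta)\mapsto\partial\mathcal J_\tau(\theta)$ has closed graph and convex values, and solutions are unique.

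For small $r$, (10) shows that the loops $F(0,\cdot)$ and $F(T,\cdot)$ have winding numbers $+1$ and $-1$ about the origin. Therefore $F(\tau,\zeta)=0$ for some $\tau$ and $\zeta$.

By symmetry, $X_{\tau,-\zeta}$ is obtained from $X_{\tau,\zeta}$ by changing the sign of $(y,\eta)$. These two solutions differ for $t\le-1$. They agree at time $t_\tau+C_0r$, and hence at all later times.

If $a=0$, take $\psi\equiv0$, $H=0$ and $\tau=0$. The equation for $\theta$ is the first equation of (4), which no longer involves $z$. Step 3 applies and gives $y(C_0r)=0$, so the two mirror solutions again merge.

**Step 5: attracting sets.** Let $X$ be either solution, and let $\mathcal M$ be exponentially attracting. For every $t$,

$$\operatorname{dist}(X(t),\mathcal M)\le Ce^{-cS}(1+\|X(t-S)\|)\longrightarrow0\quad\text{as }S\to\infty.$$

Since $\mathcal M$ is closed, $X(t)\in\mathcal M$. ∎

## C Proof of Theorem 3

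Let $\bar\theta$ be an active strict saddle, with neighborhood $U$ and manifold $\mathcal N$. After shrinking $U$, we may assume that $\mathcal N$ is closed in $U$.

**Step 1: convergent solutions enter $\mathcal N$.** Suppose that $\theta(t)$ converges to a point of $U$. Then $z(t)$ has the same limit. Put

$$\Phi=\mathcal J(\theta)+\tfrac a2\|\theta-z\|^2.$$

The chain rule for weakly convex functions gives $\dot\Phi=-\|\dot\theta\|^2-a\|\dot z\|^2$, so $\dot X\in L^2$. Applying (5) to time shifts of $X$ gives $\|\dot X(t)\|\le e^C\|\dot X(s)\|$ for almost all $s,t$ with $t-1\le s\le t$. Hence $\dot X(t)\to0$ outside a null set of times.

The subgradient $-\dot\theta-a(\theta-z)$ therefore tends to zero, which forces $\theta(t)\in\mathcal N$ for all large $t$. At a point of $\mathcal N$, every subgradient projects onto the gradient of $\mathcal J|_{\mathcal N}$. So $X$ eventually follows the gradient flow of $\Phi$ on $\mathcal N\times\mathbb R^P$, for the metric $\|d\theta\|^2+a\|dz\|^2$. This flow has a $C^1$ vector field.

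**Step 2: the local stable set.** Let $e$ be a unit eigenvector of the Hessian of $\mathcal J|_{\mathcal N}$ at $\bar\theta$, with eigenvalue $-\lambda<0$. Weak convexity and criticality give $\mathcal J\ge\mathcal J(\bar\theta)-\frac\rho2\|\cdot-\bar\theta\|^2$, so $\lambda\le\rho$.

The linearized flow at $(\bar\theta,\bar\theta)$ has the eigenvector $(ke,e)$ with eigenvalue $k-1$, where $k$ is the positive root of

$$k^2+(a-\lambda-1)k-a=0.$$

Evaluating this polynomial at $1$ and at $\ell$ shows that $1<k\le\ell$. The linearization is self-adjoint, so its center-stable subspace is orthogonal to $(ke,e)$.

We use the center-stable manifold theorem [15, Theorem III.7]. It states that the points whose forward orbits stay sufficiently near a fixed point of a $C^1$ local diffeomorphism lie on a $C^1$ disc tangent to the center-stable subspace. Apply it to the time-one map.

Choose $\epsilon>0$ with $\ell^2+\epsilon(1+\ell)<a$. There is then an open neighborhood $V$ of $(\bar\theta,\bar\theta)$, contained in $U\times\mathbb R^P$, with the following property. If $W$ is the set of points whose forward orbits under the smooth flow remain in $V$, the difference $(u,v)$ of any two points of $W$ satisfies

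$$|k\langle e,u\rangle+a\langle e,v\rangle|\le\epsilon(\|u\|+\|v\|).$$

If the two points also lie on an $\ell$-Lipschitz graph, it follows that

$$|\langle e,v\rangle|\le\frac{\ell^2+\epsilon(1+\ell)}a\,\|v\|,$$

and the constant is less than one. Consequently, the points of $W$ on such a graph have $z$-coordinates in a Lipschitz hypersurface. These coordinates form a null set.

**Step 3: pulling back.** Fix $\theta(0)$, and apply Step 2 of Appendix A to the constant map $f\equiv\theta(0)$. At each integer time $n$, the states $X(n)$ form an $\ell$-Lipschitz graph, and $z(n)\mapsto z(0)$ is Lipschitz. The set of $z(0)$ for which $X(n)\in W$ is therefore null.

Countably many neighborhoods $V$ cover all the points $(\bar\theta,\bar\theta)$ with $\bar\theta$ an active strict saddle. By Step 1, a solution converging to one of these points enters one of the corresponding sets $W$ at an integer time. This proves the first assertion.

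**Step 4: the example for $-1<a<0$.** With $m=|a|(\theta-z)$, system (4) reads

$$\dot\theta\in m-\partial\mathcal J(\theta),\qquad\dot m=|a|\dot\theta-m.$$

Let $\mathcal J'=2$ on $(0,\infty)$ and $\mathcal J'=1$ on $(-D,0)$, where $D$ is chosen below.

Take initial conditions with $m$ near $\frac32$ and $\theta<0$ close to $0$. They form an open set. Each such solution reaches $\theta=0$ with $m\in(1,2)$, and stays there while $m$ decays to $1$. All of them then leave along the same orbit, on which

$$\dot\theta=m-1,\qquad\dot m=-(1-|a|)m-|a|.$$

Along this orbit, $m$ eventually becomes negative. Choose $D$ so that $m=m_1<0$ when $\theta=-D$.

To the left of $-D$, set $\mathcal J'(\theta)=-\rho(\theta-\theta_1)$. The resulting linear system in $(\theta-\theta_1,m)$ has determinant $-\rho$. It therefore has an eigenvalue $s<0$, with eigenline $m=(s-\rho)(\theta-\theta_1)$. Choose $\theta_1$ by

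$$-D-\theta_1=\frac{m_1}{s-\rho}>0.$$

The common orbit crosses $-D$ on this eigenline and converges to $\theta_1$, where $\mathcal J''=-\rho$.

The derivative $\mathcal J'$ jumps upward at both kinks, so $\mathcal J$ is $\rho$-weakly convex. Adding $(\theta_1-1-\theta)_+^4$ makes it coercive and does not affect these solutions. ∎

## D Proof of Proposition 4

The identity for $z_{k+1}$ is the second line of the algorithm, so only the bound needs proof.

In normalized variables, $(a+1)\gamma_k\le1$ and

$$\theta_{k+1}-z_{k+1}=\big(1-(a+1)\gamma_k\big)(\theta_k-z_k)-\gamma_kg_k.$$

Thus $\|\theta_k-z_k\|\le\max\{\|\theta_0-z_0\|,G/(a+1)\}$, where $G$ is also normalized. The same bound holds along exact solutions started from any iterate. All discrete and continuous velocities are therefore uniformly bounded.

Fix $m$. Let $X(\cdot)$ solve (4) with $X(t_m)=X_m$, and put $r_j=X_j-X(t_j)$ for $j\ge m$. Let $f_j$ be the conditional mean of $(X_{j+1}-X_j)/\gamma_j$. It belongs to the right-hand side of (4) at $X_j$. Expanding the square gives

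$$\mathbb E\|r_{j+1}\|^2\le\mathbb E\|r_j\|^2+2\,\mathbb E\int_{t_j}^{t_{j+1}}\langle r_j,f_j-\dot X(s)\rangle\,ds+C\gamma_j^2.$$

In the integral, $r_j=X_j-X(s)+O(\gamma_j)$. The one-sided Lipschitz property then yields

$$\mathbb E\|r_{j+1}\|^2\le(1+C\gamma_j)\,\mathbb E\|r_j\|^2+C\gamma_j^2.$$

Choose $T$ with $\chi^{-1}e^{-\kappa T}\le\frac12$. If $t_n-t_m\le T+1$, the last inequality gives $\mathbb E\|r_n\|^2\le C\sum_{j=m}^{n-1}\gamma_j^2$. By Theorem 1(ii),

$$\|e_n\|\le\chi^{-1}e^{-\kappa(t_n-t_m)}\|e_m\|+(1+\ell)\|r_n\|.$$

Hence, whenever $T\le t_n-t_m\le T+1$,

$$\mathbb E\|e_n\|^2\le\tfrac12\,\mathbb E\|e_m\|^2+C\sum_{j=m}^{n-1}\gamma_j^2.$$

The normalized stepsizes are at most one, so we can cut $[0,t_k]$ backward into windows of this kind, leaving an initial window shorter than $T$. On that initial window the same estimate holds with $\frac12$ replaced by $2\chi^{-2}$. Iterating over the windows gives the stated bound. ∎
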